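# Optimal deterministic evaluation budgets for strongly monotone systems of two variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of two variational inequalities involves two operators, which need not be evaluated equally often. We ask which pairs of evaluation counts suffice to solve it. The system is assumed to be strongly monotone with modulus one, and each operator is assumed to be a gradient in its own unknown. Let $1+\kappa_1,1+\kappa_2\ge2$ be the Lipschitz constants in these unknowns, let $\gamma\ge1$ bound the coupling, and let $\delta\le2\gamma$ measure the departure from a saddle-point problem. We construct an inertial method that reduces the error by a factor $\varepsilon$ with $O(N_i\ln(1/\varepsilon))$ evaluations of the $i$-th operator whenever

$$N_i\ge\gamma+\sqrt{(1+\delta)\kappa_i}\quad(i=1,2),\qquad N_1N_2\ge\gamma\sqrt{\kappa_1\kappa_2}.$$

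In infinite dimension, and for $\delta\le\min\{\kappa_1,\kappa_2\}$, we prove that these conditions are necessary for every deterministic method, up to absolute constants. This range includes the saddle-point case $\delta=0$. The method extends to quasi-variational systems whose constraint sets vary sufficiently slowly.

*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C47, 68Q25.

*Key words and phrases.* System of variational inequalities, inertial method, saddle point, monotone game, oracle complexity.

## 1. Introduction

Systems of two variational inequalities describe equilibria between two agents, saddle points among them. Jabeen, Macías, Macías-Díaz and Ullah [6] study such a system, governed by two operators $T_1,T_2$ of two arguments. Their method takes one projection step in each unknown in turn, and adds an inertial term to one unknown only. They prove convergence when the steps are contractions, and support the claim of acceleration by an experiment. This leaves open how much work the system requires. The two operators have different constants and may have very different costs, so the answer should be a set of pairs $(N_1,N_2)$, where $N_i$ counts the evaluations of $T_i$ per digit of accuracy.

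Most earlier results concern saddle-point problems with $N_1=N_2$. In the notation of the abstract, Zhang, Hong and Zhang [19] proved the lower bound $\sqrt{\kappa_1}+\sqrt{\kappa_2}+\gamma$. The upper bound of Wang and Li [18] has logarithmic factors and the additional term $\gamma^{1/2}(\kappa_1\kappa_2)^{1/4}$. The recent preprint [20], which is the work closest to ours, uses a nonlinear chain to show that this term is necessary. For bilinear coupling, Kovalev and Borodich [7] found one method that is optimal for each oracle separately. For nonlinear coupling, upper bounds with separate counts are given in [1, 17]. Luo, Stich and Chatterjee [12] obtained upper bounds for monotone games that are close to zero-sum.

Here we determine the whole set of attainable pairs. For the class in Definition 1 below, with $\kappa_1,\kappa_2,\gamma\ge1$ and $0\le\delta\le2\gamma$, consider the conditions

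$$N_1\ge\gamma+\sqrt{(1+\delta)\kappa_1},\qquad N_2\ge\gamma+\sqrt{(1+\delta)\kappa_2},\qquad N_1N_2\ge\gamma\sqrt{\kappa_1\kappa_2}.\tag{1}$$

Theorem 1 shows that they are sufficient, with no logarithmic loss. Theorem 3 shows that they are necessary for deterministic methods in infinite dimension when $\delta\le\min\{\kappa_1,\kappa_2\}$. Both statements hold up to absolute constants.

Thus there is in general a whole arc of optimal methods. For example, let $\kappa_1=\kappa_2=\kappa$, $\gamma=\sqrt\kappa$ and $\delta=0$. The minimal pairs are then $(\kappa^a,\kappa^{3/2-a})$ with $1/2\le a\le1$. A method that evaluates the first operator only $O(\sqrt\kappa)$ times must evaluate the second $\Omega(\kappa)$ times, whereas the bound for equal counts gives only $\Omega(\kappa^{3/4})$. As $\delta$ grows the arc shortens, and it becomes a point when $\delta$ is of order $\gamma$.

We do not claim the case $\delta=0$, $N_1=N_2$, or the idea of using a nonlinear chain, as new. To our knowledge, the product law for unequal counts, the sharp dependence on $\delta$, and a method attaining every pair in (1) are new.

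## 2. Preliminaries

Let $H$ be a real Hilbert space. For $z=(x,y)\in H\times H$ put $\|z\|^2=\|x\|^2+\|y\|^2$. Let $C=C_1\times C_2$, where $C_1,C_2\subset H$ are nonempty, closed and convex. We write $\Pi_C$ for the projection onto $C$ and $N_C$ for its normal cone. All constants implied by $O(\cdot)$ are absolute.

Given $T_1,T_2:H\times H\to H$, $\eth:H\to H$ and $\rho_1,\rho_2>0$, put

$$F_1(x,y)=\rho_1T_1(y,x)+x-\eth(y),\qquad F_2(x,y)=\rho_2T_2(x,y)+y-\eth(x).$$

Every pair $F=(F_1,F_2)$ can be written in this way. We seek $z^*=(x^*,y^*)\in C$ such that

$$\begin{cases}\langle F_1(x^*,y^*),x-x^*\rangle\ge0,&x\in C_1,\\ \langle F_2(x^*,y^*),y-y^*\rangle\ge0,&y\in C_2.\end{cases}\tag{2}$$

Equivalently, $0\in A(z^*)$, where $A=F+N_C$. For fixed sets, (2) is equivalent to the projection equations solved in [6]. Moving sets are treated in Theorem 2.

**Definition 1.** Let $\kappa_1,\kappa_2,\gamma,\delta\ge0$. System (2) belongs to the class $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$ if the following conditions hold.

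**i.** There are functions $f_1,f_2:H\times H\to\mathbb R$ with $F_1=\nabla_xf_1$ and $F_2=\nabla_yf_2$.

**ii.** $\langle F(z)-F(z'),z-z'\rangle\ge\|z-z'\|^2$ for all $z,z'$.

**iii.** With the other variable fixed, $F_1$ is $(1+\kappa_1)$-Lipschitz in $x$ and $\gamma$-Lipschitz in $y$. Likewise, $F_2$ is $(1+\kappa_2)$-Lipschitz in $y$ and $\gamma$-Lipschitz in $x$.

**iv.** The sum $\psi=f_1+f_2$ satisfies

$$|\psi(x,y)-\psi(x',y)-\psi(x,y')+\psi(x',y')|\le\delta\|x-x'\|\,\|y-y'\|.$$

Since $F$ is Lipschitz and strongly monotone, such a system has exactly one solution, and

$$\|z-z^*\|\le\|r\|\qquad\text{whenever }r\in A(z).\tag{3}$$

We record three special cases.

**I.** If $\delta=0$, then $\psi(x,y)=\psi_1(x)+\psi_2(y)$, and (2) is the saddle-point problem for $f=f_1-\psi_2$. Conversely, consider a strongly convex–strongly concave function with moduli $\mu_1,\mu_2$ and block smoothness constants $L_1,L_{12},L_2$. In the variables $(\sqrt{\mu_1}x,\sqrt{\mu_2}y)$ it gives a system with $1+\kappa_i=L_i/\mu_i$, $\gamma=L_{12}/\sqrt{\mu_1\mu_2}$ and $\delta=0$.

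**II.** If $\delta=2\gamma$, then **iv** follows from **i** and **iii**. This is the class of strongly monotone two-player games with the given Lipschitz constants.

**III.** If each $T_i$ ignores its second argument and each $\eth-\rho_iT_i$ is a contraction, then a positive multiple of $F$ satisfies Definition 1. This is the situation covered by the estimates in [6].

**Definition 2.** A *deterministic method* is given the constants, a starting point $z_0$ and the projections. It repeatedly chooses an index $i$ and a point $z$, as arbitrary functions of the earlier answers, and receives $F_i(z)$. It has *budget* $(M_1,M_2)$ *for accuracy* $\varepsilon$ if, on every system of the class, it evaluates $F_i$ at most $M_i$ times and returns $z$ with $\|z-z^*\|\le\varepsilon\|z_0-z^*\|$.

A *residual step* for a class is a procedure that, from any $z_0\in H\times H$, returns $z\in C$ and $r\in A(z)$ with $\|r\|\le\frac12\|z_0-z^*\|$.

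By (3), a residual step halves the error. For weights $\mathbf m=(m_1,m_2)$ with $m_i\ge1$, put

$$\|(x,y)\|_{\mathbf m}^2=m_1\|x\|^2+m_2\|y\|^2,\qquad\|(g,h)\|_{\mathbf m,*}^2=\|g\|^2/m_1+\|h\|^2/m_2 .$$

**Lemma 1.** *Let the system belong to $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$, fix $(\bar x,\bar y)$, and put*

$$B(z)=A(z)+\big((m_1-1)(x-\bar x),\,(m_2-1)(y-\bar y)\big).$$

*In the variables $(\sqrt{m_1}x,\sqrt{m_2}y)$, the inclusion $0\in B(z)$ is a system of the class*

$$\mathcal S\big(\kappa_1/m_1,\ \kappa_2/m_2,\ \gamma/\sqrt{m_1m_2},\ \delta/\sqrt{m_1m_2}\big).$$

*Its points are measured by $\|\cdot\|_{\mathbf m}$ and its residuals by $\|\cdot\|_{\mathbf m,*}$. Three consecutive residual steps for this class, started at any $w$, give $z$ and $e\in B(z)$ with*

$$\|e\|_{\mathbf m,*}\le\tfrac17\|z-w\|_{\mathbf m}.\tag{4}$$

*Proof.* Add $\frac{m_1-1}2\|x-\bar x\|^2$ to $f_1$ and $\frac{m_2-1}2\|y-\bar y\|^2$ to $f_2$. The new operator is strongly monotone with modulus one for $\|\cdot\|_{\mathbf m}$. The constants $1+\kappa_i$ become $m_i+\kappa_i$, while $\gamma$ and $\delta$ are unchanged. The substitution now gives the stated class.

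Let $z_B$ be the zero of $B$. By (3), three steps give

$$\|e\|_{\mathbf m,*}\le\tfrac18\|w-z_B\|_{\mathbf m}\le\tfrac18\big(\|w-z\|_{\mathbf m}+\|e\|_{\mathbf m,*}\big),$$

which implies (4). $\square$

## 3. Iterative methods

The method has three components. Placing proximal loops around alternating best responses is an idea of Wang and Li [18].

The first component applies inertia to one unknown only. It has the form of the Monteiro–Svaiter scheme [13], and related loops for saddle-point problems appear in [8, 9]. We shall show that it also tolerates a small positive $\delta$.

**Algorithm 1** (inertial loop). Let $m\ge2$, $\lambda=m-1$, $\sigma_n=n(n+1)/2$ and $\Theta_n=2/(n+1)$. Let $K$ be the least integer with $\sigma_K\ge32\lambda$. Given $z_0$, put $v_0=x_0$. For $n=1,\dots,K$, set

$$\omega_n=(1-\Theta_n)x_{n-1}+\Theta_nv_{n-1}.$$

Find $z_n=(x_n,y_n)$ and $(g_n,h_n)\in A(z_n)$ with

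$$\frac{\|g_n+\lambda(x_n-\omega_n)\|^2}m+\|h_n\|^2\le\frac{m\|x_n-\omega_n\|^2+\|y_n-y_{n-1}\|^2}{49},\tag{5}$$

and set $v_n=v_{n-1}-\frac n{2\lambda}g_n$. Return $z_K$.

Lemma 1 supplies (5), with $\mathbf m=(m,1)$, $\bar x=\omega_n$ and $w=(\omega_n,y_{n-1})$.

The second component treats the two unknowns in turn.

**Algorithm 2** (sweep). Given $z_0$, find first $x,g$ and then $y,h$ such that

$$\begin{aligned}g&\in F_1(x,y_0)+N_{C_1}(x),&\|g\|&\le\tfrac17\|x-x_0\|,\\ h&\in F_2(x,y)+N_{C_2}(y),&\|h\|&\le\tfrac17\|y-y_0\|.\end{aligned}$$

Return $z=(x,y)$ and $r=\big(g+F_1(x,y)-F_1(x,y_0),\,h\big)$.

The third component is an inexact Halpern iteration [5]. Its analysis uses the potential of Lee and Kim [11].

**Algorithm 3** (anchored loop). Let $m\ge2$, $\lambda=m-1$ and $K=\lceil4\lambda\rceil$. Given $z_0$, put $r_0=0$. For $n=0,\dots,K-1$, set

$$\bar z_n=\frac{z_0+nz_n}{n+1},\qquad w_n=\bar z_n-\frac{n\,r_n}{(n+1)\lambda}.$$

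Find $z_{n+1}$ and $r_{n+1}\in A(z_{n+1})$ with

$$\|r_{n+1}+\lambda(z_{n+1}-\bar z_n)\|\le\frac m7\|z_{n+1}-w_n\|.\tag{6}$$

Return $z_K$ and $r_K$.

Lemma 1 supplies (6), with $\mathbf m=(m,m)$, centre $\bar z_n$ and $w=w_n$.

In the complete method the anchored loop is outermost. Its subproblems are solved by inertial loops, whose subproblems are solved by sweeps. The parameter of the outer loop selects the pair $(N_1,N_2)$.

## 4. Convergence analysis

**Theorem 1.** *Let $\kappa_1,\kappa_2,\gamma\ge1$ and $0\le\delta\le2\gamma$, and let $N_1,N_2$ satisfy (1). Then $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$ has a residual step that consists of $O(\gamma)$ sweeps. For $i=1,2$, it uses $O(N_i)$ evaluations of $F_i$ and $O(N_i)$ projections onto $C_i$. Consequently, for $0<\varepsilon\le1/2$, there is a deterministic method with budget*

$$\big(O(N_1\ln(1/\varepsilon)),\ O(N_2\ln(1/\varepsilon))\big)$$

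*for accuracy $\varepsilon$.*

We prove four lemmas first. In each of them the system belongs to $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$, with nonnegative constants restricted only as stated.

**Lemma 2.** *If $\delta\le1/16$, then Algorithm 1 has $K\le12\sqrt m$ and $\|z_K-z^*\|\le\frac12\|z_0-z^*\|$.*

*Proof.* Since $\lambda\ge1$, we have $K\ge8$. Hence $K+1\le\sigma_K\le2\sigma_{K-1}<64\lambda$, and so $K\le12\sqrt m$.

Translate so that $z^*=0$, and define

$$\phi(x,y)=\psi(x,0)-f_2(x,y)-f_1(0,0)=f_1(x,y)-[\psi(x,y)-\psi(x,0)]-f_1(0,0).$$

Then $\phi(0,0)=0$. By **ii**, the functions $f_1(\cdot,y)$ and $f_2(x,\cdot)$ are strongly convex with modulus one. Let $(g,h)\in A(x,y)$ and $(x',y')\in C$. The first expression for $\phi$ gives

$$\phi(x,y')\le\phi(x,y)-\langle h,y'-y\rangle-\tfrac12\|y'-y\|^2.\tag{7}$$

The second expression, together with **iv**, gives

$$\phi(x,y)\le\phi(x',y)+\langle g,x-x'\rangle-\tfrac12\|x-x'\|^2+\delta\|y\|\,\|x-x'\|.\tag{8}$$

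Since $0\in A(0)$, it follows that $\phi(0,y')\le-\frac12\|y'\|^2$ and $\phi(x',0)\ge\frac12\|x'\|^2$.

For $n\ge1$ put $\Phi_n=\phi(z_n)+\|h_n\|^2$. By (7) and Young's inequality,

$$\phi(x_n,y')\le\Phi_n-\tfrac14\|y'-y_n\|^2\qquad(y'\in C_2).\tag{9}$$

Taking $y'=0$ shows that $\Phi_n\ge\frac14\|z_n\|^2$.

Let $d_n=x_n-\omega_n$. Since $\Theta_n=n/\sigma_n$,

$$\sigma_{n-1}(x_n-x_{n-1})+nx_n=\sigma_nd_n+nv_{n-1}.\tag{10}$$

Apply (8) at $z_n$ twice: with $x'=x_{n-1}$ and weight $\sigma_{n-1}$, and with $x'=0$ and weight $n$. For $n=1$ all terms of weight $\sigma_0=0$ are omitted. Using (9) and (10), we obtain

$$\sigma_n\phi(z_n)\le\sigma_{n-1}\Big(\Phi_{n-1}-\tfrac14\|y_n-y_{n-1}\|^2\Big)-\frac n2\|z_n\|^2+\langle g_n,\sigma_nd_n+nv_{n-1}\rangle+P_n,\tag{11}$$

where

$$P_n=\delta\|y_n\|\big(\sigma_n\|d_n\|+n\|v_{n-1}\|+2n\|x_n\|\big).$$

The update of $v_n$ gives

$$\lambda\|v_n\|^2\le\lambda\|v_{n-1}\|^2-n\langle g_n,v_{n-1}\rangle+\frac{\sigma_n}{2\lambda}\|g_n\|^2.\tag{12}$$

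By (5) and $m\le2\lambda$,

$$\begin{aligned}\|h_n\|^2+\langle g_n,d_n\rangle+\frac{\|g_n\|^2}{2\lambda}&=\|h_n\|^2+\frac{\|g_n+\lambda d_n\|^2}{2\lambda}-\frac\lambda2\|d_n\|^2\\&\le\frac1{16}\|y_n-y_{n-1}\|^2-\frac{3\lambda}8\|d_n\|^2.\end{aligned}\tag{13}$$

Put $E_n=\sigma_n\Phi_n+\lambda\|v_n\|^2$ for $n\ge1$, and $E_0=\lambda\|x_0\|^2+\frac18\|y_0\|^2$. Add (11), (12) and $\sigma_n$ times (13). For $n\ge2$ the terms in $\|y_n-y_{n-1}\|^2$ have a nonpositive sum, because $\sigma_n\le3\sigma_{n-1}$. For $n=1$ we use $\frac1{16}\|y_1-y_0\|^2\le\frac18\|y_1\|^2+\frac18\|y_0\|^2$. In both cases,

$$E_n-E_{n-1}\le-\frac{3\lambda}8\sigma_n\|d_n\|^2-\frac{3n}8\|y_n\|^2-\frac n2\|x_n\|^2+P_n .$$

Three applications of $ab\le\frac n8a^2+\frac2nb^2$ give

$$P_n\le\frac{3n}8\|y_n\|^2+\delta^2(n+1)\sigma_n\|d_n\|^2+2\delta^2n\|v_{n-1}\|^2+8\delta^2n\|x_n\|^2 .$$

For $n\le K$ we have $\delta^2(n+1)\le\lambda/4$, and also $8\delta^2\le1/2$. Therefore $E_n\le(1+2\delta^2n/\lambda)E_{n-1}$. It follows that

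$$8\lambda\|z_K\|^2\le E_K\le e^{2\delta^2\sigma_K/\lambda}E_0\le e^{1/2}\lambda\|z_0\|^2\le2\lambda\|z_0\|^2.\qquad\square$$

Next we pass from a small error to a small residual. We use recursive regularization, as in [2, 10], but in one unknown only.

**Lemma 3.** *Let $\delta\le1/16$ and $s\in\{1,2,4,\dots\}$. A residual step for $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$ can be made from at most $360s$ residual steps for $\mathcal S(\kappa_1/s^2,\kappa_2,\gamma/s,\delta/s)$, with no other evaluations.*

*Proof.* We use induction on $s$. The case $s=1$ is trivial, so let $s\ge2$. Run Algorithm 1 five times in succession with $m=s^2$. By Lemmas 1 and 2, this takes at most $5\cdot12s\cdot3=180s$ steps and gives $\bar z$ with

$$\eta:=\|\bar z-z^*\|\le\|z_0-z^*\|/32.$$

Let $\mathbf m=(4,1)$ and $B(z)=A(z)+(3(x-\bar x),0)$, and let $z_B$ be the zero of $B$. Since $(3(x^*-\bar x),0)\in B(z^*)$, inequality (3) gives $\|z^*-z_B\|_{\mathbf m}\le\frac32\eta$. Hence $\|\bar z-z_B\|_{\mathbf m}\le4\eta$.

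By Lemma 1 and the induction hypothesis for $s/2$, a residual step for $B$ takes at most $180s$ further steps. Started at $\bar z$, it gives $e\in B(z)$ with

$$\|z-z_B\|_{\mathbf m}\le\|e\|_{\mathbf m,*}\le2\eta.$$

Thus $\|e\|\le4\eta$ and $\|x-\bar x\|\le3\eta$. The vector $r=e-(3(x-\bar x),0)$ lies in $A(z)$, and $\|r\|\le13\eta\le\frac12\|z_0-z^*\|$. $\square$

**Lemma 4.** *If $\gamma\le1/16$, then Algorithm 2 is a residual step. It can be carried out with $O(1+\sqrt{\kappa_i})$ evaluations of $F_i$ and projections onto $C_i$.*

*Proof.* The output satisfies $r\in A(z)$. By (3),

$$\|r\|\le(\tfrac17+\gamma)\|z-z_0\|\le\tfrac14\big(\|r\|+\|z_0-z^*\|\big),$$

so $\|r\|\le\frac13\|z_0-z^*\|$.

To bound the cost, consider first the class $\mathcal S(\frac14,0,0,0)$. Recall that if a differentiable function $\varphi$ and $\frac\kappa2\|\cdot\|^2-\varphi$ are both convex, then $\nabla\varphi$ is $\kappa$-Lipschitz [3, Theorem 18.15]. Hence $F-I$ is $\frac14$-Lipschitz in this class. Put

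$$z=\Pi_C(z_0-F(z_0)),\qquad r=(F-I)(z)-(F-I)(z_0).$$

Then $r\in A(z)$ and $\|r\|\le\frac14\|z-z_0\|$, so this is a residual step. Lemma 3 now gives a residual step for $\mathcal S(\kappa_1,0,0,0)$ with $O(1+\sqrt{\kappa_1})$ evaluations and projections.

The operator $(x,y)\mapsto(F_1(x,y_0),y)$ with the set $C_1\times\{0\}$ belongs to that class. By (4) with $\mathbf m=(1,1)$, three residual steps from $(x_0,0)$ produce the pair $x,g$ of Algorithm 2. They do not evaluate the original $F_2$. The pair $y,h$ is found symmetrically, and forming $r$ takes two more evaluations of $F_1$. $\square$

**Lemma 5.** *Algorithm 3 is a residual step. It uses at most $12m$ residual steps for $\mathcal S(\kappa_1/m,\kappa_2/m,\gamma/m,\delta/m)$ and no other evaluations.*

*Proof.* The count follows from Lemma 1 and $K\le4m$. Put

$$u_n=z_n-z_0,\qquad\zeta_n=nr_n/\lambda,\qquad e=\zeta_{n+1}+(n+1)u_{n+1}-nu_n .$$

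Multiplying (6) by $(n+1)/\lambda$ gives $\|e\|\le\frac27\|e-(\zeta_{n+1}-\zeta_n)\|$. Hence $\|e\|\le\frac25\|\zeta_{n+1}-\zeta_n\|$.

By monotonicity of $A$ for $n\ge1$, and trivially for $n=0$,

$$\begin{aligned}0&\le\langle n\zeta_{n+1}-(n+1)\zeta_n,\,u_{n+1}-u_n\rangle\\&=\langle\zeta_{n+1}-\zeta_n,\,e-\zeta_{n+1}\rangle-\langle\zeta_{n+1},u_{n+1}\rangle+\langle\zeta_n,u_n\rangle .\end{aligned}$$

Therefore $V_n=\frac12\|\zeta_n\|^2+\langle\zeta_n,u_n\rangle$ satisfies

$$V_{n+1}-V_n\le\langle\zeta_{n+1}-\zeta_n,e\rangle-\tfrac12\|\zeta_{n+1}-\zeta_n\|^2\le0.$$

Since $V_0=0$ and $\langle\zeta_K,z_K-z^*\rangle\ge0$, we get $\frac12\|\zeta_K\|^2\le\langle\zeta_K,z_0-z^*\rangle$. Thus

$$\|r_K\|\le\frac{2\lambda}K\|z_0-z^*\|\le\tfrac12\|z_0-z^*\|.\qquad\square$$

*Proof of Theorem 1.* Put $t_i=N_i/\sqrt{\kappa_i}$. After exchanging the unknowns if necessary, we have $t_1\le t_2$. By (1), $t_1^2\ge1+\delta$ and $t_1t_2\ge\gamma$. Let

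$$\nu=\min\{t_1^2,\gamma\},\qquad m=32\nu,$$

and let $s$ be the power of two with $\gamma/\nu\le s<2\gamma/\nu$. Then $\delta/m\le1/16$ and $\gamma/(ms)\le1/16$.

Apply Lemma 5 with $m$, and then Lemma 3 with $s$. They reduce one residual step to $O(ms)=O(\gamma)$ residual steps for

$$\mathcal S\Big(\frac{\kappa_1}{ms^2},\ \frac{\kappa_2}m,\ \frac\gamma{ms},\ \frac\delta{ms}\Big).$$

By Lemma 4, each of these is one sweep. The total costs in the two unknowns are

$$O\big(\gamma+\sqrt{\nu\kappa_1}\big)\qquad\text{and}\qquad O\big(\gamma+\gamma\sqrt{\kappa_2/\nu}\big).$$

We have $\sqrt\nu\le t_1$ and $\gamma/\sqrt\nu=\max\{\gamma/t_1,\sqrt\gamma\}\le t_2$. So the costs are $O(N_1)$ and $O(N_2)$. Repeating the step $\lceil\log_2(1/\varepsilon)\rceil$ times gives accuracy $\varepsilon$. $\square$

Now let the nonempty closed convex set $C(w)=C_1(w)\times C_2(w)$ depend on $w\in H\times H$. Suppose that

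$$\|\Pi_{C(w)}(\zeta)-\Pi_{C(w')}(\zeta)\|\le\upsilon\|w-w'\|\qquad\text{for all }w,w',\zeta.\tag{14}$$

Assumption 1 of [6] implies (14) for the sets used there. The outer iteration below is that of Nesterov and Scrimali [16].

**Theorem 2.** *Let $F$ and $N_1,N_2$ be as in Theorem 1. Put $L=1+\max\{\kappa_1,\kappa_2\}+\gamma$, and let (14) hold with $\upsilon L\le1/2$. Then the quasi-variational system $0\in F(z)+N_{C(z)}(z)$ has a unique solution, and budgets of the order given in Theorem 1 suffice to approximate it.*

*Proof.* The operator $F$ is $L$-Lipschitz. Let $S(w)$ be the solution of (2) on $C(w)$, and put $z=S(w)$, $z'=S(w')$. For $t>0$, the point $p_t=\Pi_{C(w')}(z-tF(z))$ lies within $\upsilon\|w-w'\|$ of $z$. Monotonicity of the projection gives

$$\langle p_t-z',\,z-z'-t(F(z)-F(z'))\rangle\ge0.$$

Dividing by $t$ and letting $t\to\infty$, we find

$$\|z-z'\|^2\le\langle z-z',F(z)-F(z')\rangle\le\upsilon L\|w-w'\|\,\|z-z'\|.$$

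So $S$ is a $\frac12$-contraction, and its fixed point $z^*$ is the unique solution.

Three residual steps on $C(w)$, started at $w$, give $w^+$ with $\|w^+-S(w)\|\le\frac18\|w-S(w)\|\le\frac3{16}\|w-z^*\|$. Hence $\|w^+-z^*\|\le\frac{11}{16}\|w-z^*\|$, and we iterate. $\square$

## 5. Worst-case examples

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite-dimensional, $\kappa_1,\kappa_2,\gamma\ge1$, $0\le\delta\le\min\{2\gamma,\kappa_1,\kappa_2\}$ and $0<\varepsilon\le1/16$. Suppose that a deterministic method has budget $(N_1\ln(1/\varepsilon),N_2\ln(1/\varepsilon))$ for accuracy $\varepsilon$ on the unconstrained systems in $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$. Then $(cN_1,cN_2)$ satisfies (1).*

The proof consists of two lemmas and three examples. The hypotheses of the theorem are in force throughout.

Consider an unconstrained system satisfying Definition 1 on a product $X\times Y$ of Hilbert spaces with countable orthonormal bases. Give each basis vector a *level* in $[0,\infty)$, with finitely many vectors below any bound. We call the system a $(\tau_1,\tau_2,q)$-*chain* if it has two properties:

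- for each $t\ge0$, if $z$ is supported on levels at most $t$, then $F_i(z)$ is supported on levels at most $t+\tau_i$;
- $z^*\ne0$, and for each integer $k\ge0$ the part of $z^*$ on levels at least $k$ has norm $q^k\|z^*\|$.

The next lemma is the usual resisting-oracle argument [4, 14].

**Lemma 6.** *If there is a $(\tau_1,\tau_2,q)$-chain with the constants $\kappa_1,\kappa_2,\gamma,\delta$ and with $1/4\le q<1$, then*

$$\tau_1N_1+\tau_2N_2\ge\frac q{2(1-q)}.$$

*Proof.* Let $U=(U_1,U_2)$ be a pair of linear isometries from $X$ and $Y$ into $H$. The operator

$$F^U(z)=UF(U^*z)+z-UU^*z$$

belongs to the same class and has the zero $Uz^*$. We construct $U$ while the method runs from $z_0=0$.

Start with $t=0$ and define $U$ on level zero. When the method asks for $F_i^U(z)$, increase $t$ by $\tau_i$ and define $U$ on the new basis vectors of level at most $t$. Choose their images orthonormal, orthogonal to all earlier images, and orthogonal to both components of every query so far, including $z$.

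All later images obey the same rule. So $U^*z$ is supported on the old levels, and the answer is already determined. Every finite part of this run is a run on a member of the class, so the budget is respected. At the end, therefore, $t\le(\tau_1N_1+\tau_2N_2)\ln(1/\varepsilon)$.

Complete $U$ by the same rule, treating the output as one more query. The error of the output is then at least $q^{t+1}\|z^*\|$. Hence $q^t\le4\varepsilon\le\sqrt\varepsilon$. The claim follows from $\ln(1/q)\le(1-q)/q$. $\square$

As in [4], we slow a chain down by inserting quadratic paths between its nodes. For an integer $n\ge1$, let $X_n$ be the space of sequences $x=(\xi_j)_{j\ge0}$ with finite norm

$$\|x\|^2=\sum_{n\mid j}\xi_j^2+\frac1n\sum_{n\nmid j}\xi_j^2 .$$

Coordinate $j$ has level $j/n$. The *nodes* are $a_k=\xi_{kn}$, so that $\|a\|_{\ell_2}\le\|x\|$. For $\Lambda>0$ put

$$Q_{n,\Lambda}(x)=\frac12\|x\|^2+\frac{\Lambda n}2\sum_{j\ge0}(\xi_j-\xi_{j+1})^2 .$$

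For $q\in(0,1)$ we write $\theta=(1-q)^2/q$.

**Lemma 7.** *The function $Q=Q_{n,\Lambda}$ has the following properties.*

**i.** *$\nabla Q$ is $(1+4\Lambda n^2)$-Lipschitz and raises levels by at most $1/n$.*

**ii.** *The quadratic form $Q(x)-\frac12\|x\|^2-\frac\Lambda2\sum_k(a_k-a_{k+1})^2$ is nonnegative, hence convex.*

**iii.** *There are $d\in[1,2]$ and $\Lambda'$ with $|\Lambda'-\Lambda|\le\frac14$ such that, for each $q\in(0,1)$, some $x^q\in X_n$ satisfies $a_k=q^k$, $\xi_{j+n}=q\xi_j$ and*

$$\frac{\partial Q}{\partial\xi_j}(x^q)=0\quad(n\nmid j),\qquad\frac{\partial Q}{\partial a_k}(x^q)=(d-\Lambda'\theta)q^k\quad(k\ge1).$$

*Proof.* Part **i** follows from $\sum\xi_j^2\le n\|x\|^2$. Part **ii** is the Cauchy–Schwarz inequality on each path.

For **iii**, minimize

$$\frac1{2n}\sum_{j=1}^{n-1}\xi_j^2+\frac{\Lambda n}2\sum_{j=0}^{n-1}(\xi_j-\xi_{j+1})^2$$

subject to $\xi_0=a$ and $\xi_n=a'$. The minimizer is linear in $(a,a')$. The minimum is a quadratic form symmetric in $a$ and $a'$, which we write as

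$$W(a,a')=\frac{\Lambda'}2(a-a')^2+\frac{d-1}4(a^2+a'^2).$$

The constant path gives $0\le W(1,1)\le\frac12$. Cauchy–Schwarz and the linear path give $2\Lambda\le W(1,-1)\le2\Lambda+\frac12$. These inequalities give the bounds on $d$ and $\Lambda'$.

Join the nodes $q^k$ by minimizing paths. The derivative at node $k\ge1$ is then $da_k+\Lambda'(2a_k-a_{k-1}-a_{k+1})=(d-\Lambda'\theta)q^k$. $\square$

In each example we exhibit a point $z^*$ at which $F$ vanishes on all positive levels. We then subtract the constant $F(z^*)$ from $F$. This constant lies on level zero, so subtracting it changes neither the class nor the first chain property. The nodes of $y$ are denoted by $b_k$.

**Example 1.** This is the classical quadratic chain [15, 19]. On $X_1\times X_1$ let $f_1=-f_2=f$, where

$$f=\frac12\|a\|^2+\frac{\kappa_1}8\sum_k(a_k-a_{k+1})^2+\frac\gamma2\sum_kb_k(a_k-a_{k+1})-\frac12\|b\|^2 .$$

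This system lies in $\mathcal S(\kappa_1,0,\gamma,0)$. Choose $q$ with $\theta=4/(\kappa_1+\gamma^2)$. Since $\theta\le2$, we have $q>1/4$.

The point $a_k=q^k$, $b_k=\frac\gamma2(1-q)q^k$ solves the equations on all positive levels. We obtain a $(1,0,q)$-chain. Since $q/(1-q)=\sqrt{q/\theta}$, Lemma 6 and symmetry give

$$N_i\ge\tfrac18\sqrt{\kappa_i+\gamma^2},\qquad i=1,2.\tag{15}$$

**Example 2.** This example accounts for $\delta$. Suppose that $\delta\ge48$, and put

$$\lambda=\delta/6,\qquad n=\lfloor\sqrt{\kappa_1/\delta}\rfloor\ge1,\qquad q=1-4/\lambda\ge\tfrac12.$$

On $X_n\times X_1$, with $u_k=a_k-a_{k+1}$, let

$$f_1=Q_{n,\lambda}(x)+\frac p2\|a\|^2+\frac\lambda2\|a-b\|^2+\lambda\sum_kb_{k+1}u_k,\qquad f_2=\frac12\|b\|^2+\frac\lambda2\|a-b\|^2 .$$

Here $p=\frac{3\lambda}{1+\lambda}+\Lambda'\theta-d$, with $d,\Lambda'$ from Lemma 7. Since $\lambda\ge8$ and $\theta\le\frac12$, we have $0\le p\le\lambda$.

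The operator $F$ is linear, and Lemma 7 gives

$$\langle F(z),z\rangle\ge\|z\|^2+\lambda\Big(\|u\|^2+\|a-b\|^2+\sum_kb_{k+1}u_k\Big).$$

The bracket is nonnegative, because

$$\sum_ka_{k+1}u_k=\tfrac12a_0^2-\tfrac12\|u\|^2,\qquad\sum_k(b_{k+1}-a_{k+1})u_k\ge-\tfrac12\|a-b\|^2-\tfrac12\|u\|^2 .$$

Thus the system lies in $\mathcal S(6\lambda n^2,\lambda,3\lambda,4\lambda)$. This class is contained in $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$, since $\delta\le\min\{2\gamma,\kappa_1,\kappa_2\}$.

Take $x=x^q$ and $b_k=\frac\lambda{1+\lambda}q^k$. Then $F_2=0$, and $F_1$ vanishes between the nodes. At node $k\ge1$ it equals

$$\Big(d-\Lambda'\theta+p+\frac\lambda{1+\lambda}-\frac{\lambda^2(1-q)}{1+\lambda}\Big)q^k=0.$$

Only $\nabla Q_{n,\lambda}$ raises levels, so we have a $(1/n,0,q)$-chain. Lemma 6 gives $N_1\ge n\lambda/16$. Using symmetry, we conclude that

$$N_i\ge\tfrac1{192}\sqrt{\delta\kappa_i},\qquad i=1,2,\quad\text{if }\delta\ge48.\tag{16}$$

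**Example 3.** For the product law we need a coupling that keeps the solution from decaying quickly but never raises the level. For $(a,b,a',b')\in\mathbb R^4$ put $u=a-a'$, $v=b-b'$ and $\ell=u-v$. With $t_+=\max\{t,0\}$, define

$$\Gamma=b'u+\tfrac12v^2+\tfrac12(\ell-a')_+^2-\tfrac12(-\ell-b')_+^2-\ell_+^2+\tfrac12(-\ell)_+^2 .$$

This function is continuously differentiable, and it has four properties.

(a) *$\nabla\Gamma(0)=0$, and $\nabla\Gamma$ is $26$-Lipschitz.* The first four terms contribute $\sqrt2$, $2$, $7$ and $7$ to the Lipschitz constant. The last two together contribute $8$.

(b) *$\Gamma+\frac32u^2$ is convex in $(a,a')$, and $\Gamma-\frac32v^2$ is concave in $(b,b')$.* For fixed $(b,b')$, only the fourth and fifth terms fail to be convex. They depend on $u$ alone, with second derivatives at least $-1$ and $-2$. For fixed $(a,a')$, only the second, third and sixth terms fail to be concave. They depend on $v$ alone, each with second derivative at most $1$.

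(c) *If $a'=b'=0$, then $\partial_{a'}\Gamma=\partial_{b'}\Gamma=0$.* Indeed, at such a point,

$$\begin{aligned}\partial_{a'}\Gamma&=-2\ell_+-(-\ell)_++2\ell_++(-\ell)_+=0,\\ \partial_{b'}\Gamma&=\ell+\ell_++2(-\ell)_+-2\ell_+-(-\ell)_+=0.\end{aligned}$$

(d) *If $a'\ge0$ and $-b'\le\ell\le0$, then $\Gamma$ has the same gradient as $b'u+\frac12v^2+\frac12\ell^2$.* This is immediate from the definition.

Let $4\le s_1\le s_2$, and let $n_1,n_2\ge1$ be integers. Put $\beta=s_1s_2$ and $q=1-4/\beta\ge3/4$. On $X_{n_1}\times X_{n_2}$ let $f_1=-f_2=f$, where

$$f=Q_{n_1,3s_1^2}(x)+\frac{p_1}2\|a\|^2-Q_{n_2,3s_2^2}(y)-\frac{p_2}2\|b\|^2+G,$$

$$G=\sum_{k\ge0}\Gamma(s_1a_k,\,s_2b_k,\,s_1a_{k+1},\,s_2b_{k+1}).$$

With $d_i,\Lambda_i'$ from Lemma 7, we choose

$$p_1=4-\beta\theta-d_1+(\Lambda_1'+s_1^2)\theta,\qquad p_2=\frac4q+\beta\theta-d_2+(\Lambda_2'-2s_2^2)\theta .$$

Since $\beta\theta\le4/3$ and $\theta\le1/12$, we have $0\le p_i\le s_i^2$.

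*The class.* By (b) and part **ii** of Lemma 7, the function $f-\frac12\|x\|^2+\frac12\|y\|^2$ is convex–concave. So $F$ is strongly monotone with modulus one. Splitting $G$ into even and odd $k$ and using (a), we see that its gradient in the variables $(s_1a,s_2b)$ is $52$-Lipschitz. Hence the system lies in

$$\mathcal S\big(65s_1^2n_1^2,\ 65s_2^2n_2^2,\ 52\beta,\ 0\big).\tag{17}$$

*The levels.* Let $z$ be supported on levels at most $t$, and let $k>t$ be an integer. Nodes $k$ and $k+1$ vanish in both unknowns. By (c) and $\nabla\Gamma(0)=0$, the derivatives of $G$ in $a_k$ and $b_k$ vanish. So $F_i$ raises levels by at most $1/n_i$.

*The solution.* Take the points of Lemma 7 with $a_k=b_k=q^k$. In the $k$-th term of $G$,

$$\ell=(s_1-s_2)(1-q)q^k\in[-s_2q^{k+1},0],$$

so (d) applies. Using $\beta(1-q)=4$, we find for $k\ge1$ that

$$\frac{\partial G}{\partial a_k}=\big(-4+(\beta-s_1^2)\theta\big)q^k,\qquad\frac{\partial G}{\partial b_k}=\Big(\frac4q+(\beta-2s_2^2)\theta\Big)q^k .$$

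By Lemma 7 and the choice of $p_1,p_2$, all derivatives of $f$ on positive levels vanish.

We have constructed a $(1/n_1,1/n_2,q)$-chain. Whenever the class (17) is contained in $\mathcal S(\kappa_1,\kappa_2,\gamma,\delta)$, Lemma 6 gives

$$\frac{N_1}{n_1}+\frac{N_2}{n_2}\ge\frac{3\beta}{32}.\tag{18}$$

*Proof of Theorem 3.* Up to an absolute factor, the first two inequalities of (1) follow from (15) and (16). For the third, put

$$s_1=\frac{600N_2}{\sqrt{\kappa_2}},\qquad s_2=\frac{600N_1}{\sqrt{\kappa_1}},\qquad\beta=s_1s_2 .$$

By (15), $s_i\ge75$. By symmetry we may assume that $s_1\le s_2$. We claim that at least one of the inequalities

$$65s_1^2>\kappa_1,\qquad65s_2^2>\kappa_2,\qquad52\beta>\gamma\tag{19}$$

holds.

Suppose that none does. Then $n_i=\lfloor\sqrt{\kappa_i/65}/s_i\rfloor$ is a positive integer with $n_i\ge\sqrt{\kappa_i}/(17s_i)$, and the class (17) is contained in the given one. But

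$$\frac{N_1}{n_1}+\frac{N_2}{n_2}\le\frac{34\beta}{600}<\frac{3\beta}{32},$$

which contradicts (18). This proves the claim.

If the first inequality of (19) holds, then $N_2>\sqrt{\kappa_1\kappa_2}/(600\sqrt{65})$, while $N_1\ge\gamma/8$ by (15). The second case is symmetric. In the third case, $N_1N_2>\gamma\sqrt{\kappa_1\kappa_2}/(52\cdot600^2)$. So in every case $N_1N_2$ is at least an absolute multiple of $\gamma\sqrt{\kappa_1\kappa_2}$. $\square$

Fixed sets satisfy (14), so Theorem 3 also applies to the quasi-variational class of Theorem 2. It further covers methods that decide during the run how to divide their work.

**Corollary 1.** *Let $H$, the constants and $\varepsilon$ be as in Theorem 3, and let one evaluation of $F_i$ cost $\pi_i>0$. The least worst-case cost of a deterministic method with accuracy $\varepsilon$ is, up to absolute factors,*

$$\Big(\sum_{i=1}^2\pi_i\big(\gamma+\sqrt{(1+\delta)\kappa_i}\big)+\sqrt{\pi_1\pi_2\gamma}\,(\kappa_1\kappa_2)^{1/4}\Big)\ln\frac1\varepsilon .$$

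*Proof.* A method of worst-case cost $W$ has budget $(W/\pi_1,W/\pi_2)$, so Theorem 3 gives the lower bound. For the upper bound, apply Theorem 1 with

$$N_i=\gamma+\sqrt{(1+\delta)\kappa_i}+\pi_i^{-1}\sqrt{\pi_1\pi_2\gamma}\,(\kappa_1\kappa_2)^{1/4}.\qquad\square$$

For instance, let $\kappa_1=\kappa_2=\kappa$, $\gamma=\sqrt\kappa$, $\delta=0$ and $\pi_1=\sqrt\kappa\,\pi_2$. The optimal cost per digit is of order $\pi_1\kappa^{1/2}$. A deterministic scheme that evaluates the two operators equally often, as those of [6] do, costs at least a constant times $\pi_1\kappa^{3/4}$, whatever its inertial parameters.

## 6. Conclusion

For the systems of Definition 1 with $\kappa_1,\kappa_2,\gamma\ge1$ and $\delta\le\min\{2\gamma,\kappa_1,\kappa_2\}$, the inequalities (1) describe all deterministic evaluation budgets in infinite dimension, up to absolute constants. Inertia in one unknown transfers work from one operator to the other. The product law fixes the rate of this exchange, and $\delta$ limits how far it can go.

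We have not determined the attainable budgets for randomized methods, for $\delta>\min\{\kappa_1,\kappa_2\}$, or for constraint sets that move faster than Theorem 2 allows. The absolute constants have not been optimized.
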